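# SPARSE SPECTRAL FACTORIZATION: A SHORT PROOF OF UNICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu and Vetterli stated two conditions under which almost every real sparse signal with a given support is determined by its autocorrelation, up to sign, shift and time-reversal. We give a short, self-contained proof of their theorem. The main observation is that the substitution $z\to tz$ preserves the support of a signal but destroys every cancellation in its competitors. A parameter count then shows that, for almost every choice of coefficients, the signal is the only sparsest factor of its autocorrelation, up to the same ambiguities. The argument applies to every support that is not an arithmetic progression of three or more terms.

***Index Terms*—** Phase retrieval, sparse spectral factorization, unicity, sumsets

## 1. INTRODUCTION

Many instruments record the power spectrum of a signal and lose its phase. For a real finite sequence $x_n$, with $X(z)=\sum_n x_nz^n$, such data amount to the autocorrelation $a_n$, defined by

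$$A(z)=\sum_n a_nz^n=X(z)X(z^{-1}). \tag{1}$$

In general, $A$ does not determine $X$, since a real root or a conjugate pair of roots can be reflected in the unit circle. The question in *sparse spectral factorization* is whether this freedom disappears when $x_n$ has only a few nonzero entries, say $K$, at unknown locations.

Lu and Vetterli [1, Theorem 1] gave a sufficient condition. Their argument recovers the products of adjacent DFT coefficients from their magnitudes, factors a sequence of rank-one matrices, aligns the resulting phases, and applies an annihilating filter. Its first step needs further justification: a hypothesis on almost all vectors of a space is applied to a $K$-parameter family of measure zero in that space.

The closest work to ours is by Jaganathan, Oymak and Hassibi [2, 3], to whom the extension to all nonuniform supports is due. In [2], they write the signal and a competitor as $G(z)H(z)$ and $G(z)H(z^{-1})$, count parameters in the manner of Hayes and McClellan [4], and use the lower bound on the size of a sumset. We borrow all three ideas. The difficulty with this approach is that coefficients may cancel in either product. In [2, Lemma 3.2(iii)], each cancellation is taken to remove one dimension, which is not always true (see Example 1). The proof in [3, Theorem II.1] instead examines the ranks of the bilinear systems expressing the cancellations, with cases according to the sparsity.

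This paper contributes the following.

1. *Unicity*: Section 2 proves the theorem of [1] without counting cancellations or computing ranks. Cancellations in the signal do no harm, and a dilation shows that cancellations in a competitor almost never occur (Proposition 1). To our knowledge, this step is new.

2. *Reconstruction*: Under the same hypotheses, almost every signal is recovered by a finite, exhaustive search that uses neither the support nor any bound on $K$ (Section 3).

## 2. ON THE UNICITY OF THE SPARSEST FACTOR

### 2.1. Preliminaries

We shift every signal so that its first nonzero entry has index $0$. Fix a support $\mathcal T\subseteq\{0,\dots,N-1\}$ with $K$ elements, including $0$ and $N-1$. The signals with support $\mathcal T$ form an open subset of $\mathbb R^K$, and "almost every" refers to Lebesgue measure.

The *reversal* of a polynomial $F$ with $F(0)\ne0$ is $\widetilde F(z)=z^{\deg F}F(z^{-1})$. A *spectral factor* of $A$ is a real polynomial $Y$ with $Y(0)\neq0$ and $Y(z)Y(z^{-1})=A(z)$. We call it a *competitor* of $X$ if it differs from $\pm X$ and $\pm\widetilde X$. For sets of integers, $I\pm J=\{i\pm j: i\in I,\ j\in J\}$.

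We need two classical facts (see [5] and [6], respectively), and we include their proofs.

**Lemma 1** *If $Y$ is a competitor of $X$, then $X=GH$ and $Y=\pm G\widetilde H$ for some nonconstant real polynomials $G,H$ with $G(0)=1$.*

**Proof** The degrees of $X$ and $Y$ both equal the highest exponent in $A$, so $X\widetilde X=Y\widetilde Y$. Let $G=\gcd(X,Y)$, scaled so that $G(0)=1$, and write $X=GH$, $Y=GR$. Then $H\widetilde H=R\widetilde R$. Since $R$ is coprime to $H$ and has the same degree, $R=\lambda\widetilde H$, and substitution gives $\lambda^2=1$. A constant $H$ would give $Y=\pm X$, and a constant $G$ would give $Y=\pm\widetilde X$. ∎

**Lemma 2** *Let $I,J$ be finite sets of at least two integers each. Then $|I-J|\ge|I|+|J|-1$. Equality forces $I$ and $J$ to be arithmetic progressions with the same step.*

**Proof** List $I$ as $\alpha_0<\dots<\alpha_p$ and $-J$ as $\beta_0<\dots<\beta_q$. Go from $(i,j)=(0,0)$ to $(p,q)$, raising one index by one at each move. The $p+q+1$ sums $\alpha_i+\beta_j$ along the way increase strictly, which proves the inequality. If equality holds, every such path lists all of $I-J$ in order, so $\alpha_i+\beta_j$ depends only on $i+j$. Hence $\alpha_{i+1}-\alpha_i=\beta_{j+1}-\beta_j$ for all $i<p$ and $j<q$. ∎

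The two products in Lemma 1 respond very differently to a dilation of $z$.

**Example 1** *Let $G=1+z+z^2$ and $H=1-z+z^3-z^4$. Then $\lambda G(tz)H(tz)=\lambda(1-t^6z^6)$. Thus five cancellations, imposed on a product with six free parameters, still leave a two-parameter family. In contrast, the coefficients of $G(tz)H(t/z)$ are*

$$-t^4,\quad t^3-t^5,\quad t^4-t^6,\quad t^5-t,\quad 1-t^2,\quad t-t^3,\quad t^2 .$$

*Five of them vanish at $t=1$, and none vanishes at any other $t>0$.*

The behavior of the second product is general.

**Proposition 1** *For almost every $X$ with support $\mathcal T$, every real factorization $X=GH$ with $G(0)=1$ satisfies*

$$\operatorname{supp}\big(G(z)H(z^{-1})\big)=\operatorname{supp}G-\operatorname{supp}H. \tag{2}$$

**Proof** Let $E\subseteq\mathbb R^K$ be the set of signals with support $\mathcal T$ for which (2) fails in some factorization.¹ Fix any $X$ with support $\mathcal T$. It has finitely many factorizations $GH$ with $G(0)=1$, and for $t>0$ those of $X(tz)$ are exactly $G(tz)\cdot H(tz)$. The coefficient of $z^n$ in $G(tz)H(t/z)$ is

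$$\sum_j g_{n+j}\,h_j\,t^{\,n+2j}. \tag{3}$$

The terms of (3) carry *distinct powers of $t$*. So for each $n\in\operatorname{supp}G-\operatorname{supp}H$, this coefficient is a nonzero polynomial in $t$, and for other $n$ it is zero. It follows that $X(tz)\in E$ for only finitely many $t>0$.

The map $X(z)\mapsto X(tz)$ is the matrix $D_t=\operatorname{diag}(t^n)_{n\in\mathcal T}$. By Fubini's theorem,

$$0=\int_{\mathbb R^K}\!\int_1^2\mathbb 1_E(D_tx)\,dt\,dx=\operatorname{vol}(E)\int_1^2\frac{dt}{\det D_t},$$

and so $\operatorname{vol}(E)=0$. ∎

¹ The set $E$ is measurable. It is the image under multiplication of finitely many sets of pairs $(G,H)$, each defined by the vanishing or nonvanishing of finitely many polynomials. Such sets, and their continuous images, are countable unions of compact sets.

### 2.2. A Sufficient Condition for Unicity

We now recall the hypotheses of [1]. Let $\mathcal S=\operatorname{supp}a_n$, let $M\ge4N$ be an integer, and put $\omega=e^{-2\pi\mathrm i/M}$. The DFT columns indexed by $\mathcal S$ span the space

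$$\mathcal V=\Big\{\Big(\sum_{n\in\mathcal S}p_n\omega^{mn}\Big)_{0\le m<M}: p_n\in\mathbb C\Big\}.$$

**Condition 1** *$\mathcal S=\mathcal T-\mathcal T$.*

**Condition 2** *For almost every $\boldsymbol c\in\mathcal V$, the only vectors of $\mathcal V$ with the same entrywise magnitudes as $\boldsymbol c$ are $\xi\boldsymbol c$ and $\xi\boldsymbol c^*$, where $|\xi|=1$.*

**Theorem 1** *Assume Conditions 1 and 2 or, more generally, that $\mathcal T$ is not an arithmetic progression of three or more terms. Then, for almost every $X$ with support $\mathcal T$, every competitor has more than $K$ nonzero coefficients. Thus $a_n$ alone determines $x_n$, up to sign and time-reversal, as its sparsest spectral factor.*

With the normalization $x_0>0$ used in [1], only the time-reversal remains.

**Proof** We first check that the two conditions exclude progressions. If $\mathcal T$ is a progression with step $s$ and $K\ge3$, Condition 1 gives

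$$\mathcal S=\{-rs,\dots,-s,0,s,\dots,rs\}\quad\text{for some } r\ge 2. \tag{4}$$

These indices are distinct modulo $M$, so $c_m=\omega^{-rsm}P(\omega^{sm})$ identifies $\mathcal V$ with the complex polynomials $P(w)$ of degree at most $2r$. Consider the nonempty open set of those $P$ with $2r$ roots in $0<|w|<1$. Conjugating $\boldsymbol c$ reflects all these roots to the outside of the unit circle. Replacing just one factor $w-u$ by $1-u^*w$ also preserves every $|c_m|$, but leaves roots on both sides. The resulting vector is a multiple of neither $\boldsymbol c$ nor $\boldsymbol c^*$. Hence (4) contradicts Condition 2.

Now let $\mathcal T$ be any support other than a progression of three or more terms. For $I,J\subseteq\{0,\dots,N-1\}$, the pairs $(G,H)$ with supports $I,J$ and $G(0)=1$ have $|I|+|J|-1$ free coefficients. The $K$ coefficients of $GH$ on $\mathcal T$ are polynomials in these, so they range over a null set of $\mathbb R^K$ whenever $|I|+|J|-1<K$. Discard these finitely many null sets, together with that of Proposition 1.

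Suppose that a remaining $X$ has a competitor $Y$ with at most $K$ nonzero coefficients. Take $G,H$ from Lemma 1, with supports $I,J$. The parameter count, Lemma 2 and (2) give, in turn,

$$K\;\le\;|I|+|J|-1\;\le\;|I-J|\;=\;|\operatorname{supp}Y|\;\le\;K. \tag{5}$$

Equality holds throughout. By Lemma 2, $I$ and $J$ are progressions with a common step, so $I+J$ is a progression of $|I|+|J|-1=K\ge3$ terms. It contains the $K$-element set $\mathcal T=\operatorname{supp}(GH)$ and therefore equals $\mathcal T$, a contradiction. ∎

### 2.3. A Complement on the Density of Competitors

The proof of Theorem 1 is complete and uses nothing from this subsection. Here we address a further observation in [1, Example 1], where reflecting one root removes all sparsity from a signal. We use the known fact that a general polynomial with coprime exponents has the full symmetric group as its monodromy group (see [7, Section 1.1] for its history), and prove the version we need.

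**Proposition 2** *If $K\ge3$ and $\gcd\mathcal T=1$, then for almost every $X$ with support $\mathcal T$, all $N$ coefficients of every competitor are nonzero.*

**Proof** Put $d=N-1$. By Lemma 1 and (2), it suffices to show that almost every $X$ has no factor of degree $0<j<d$ with a zero coefficient. Write $X=x_0+P$, and let $m<d$ be the least positive element of $\mathcal T$.

The constant term of $P'(z)/z^{m-1}$ is free, so its roots are simple and nonzero on an open set of full measure. There, each critical point $u$ of $P$ is locally analytic in the coefficients, and $P(u)$ has gradient $(u^n)_{n\in\mathcal T\setminus\{0\}}$. As $\gcd\mathcal T=1$, different critical points give different gradients. They therefore give different critical values for almost every $P$. Fix such a $P$.

Moving $x_0$ along complex loops that avoid multiple roots permutes the $d$ roots of $x_0+P$. The resulting group is transitive, because the $z$-plane minus a finite set is connected. It is generated by one transposition for each nonzero critical point and, if $m>1$, one $m$-cycle $\gamma$. In the latter case, transitivity and $m<d$ give a generator $(p\ \,q)$ with $p$ moved and $q$ fixed by $\gamma$, and $\gamma$ is a product of the conjugates $(\gamma^kp\ \,q)$. The group is thus transitive and generated by transpositions, so it is the full symmetric group.

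For $0\le i\le j$, multiply together the coefficients of $z^i$ in all $\binom dj$ monic factors of degree $j$. By symmetry in the roots, the product is a polynomial in $x_0$. If it were identically zero, one of these coefficients would vanish on a disc, and by analytic continuation all of them would. But the factors span the polynomials of degree at most $j$, since those formed from $j+1$ distinct roots are a rescaled Lagrange basis. So only finitely many $x_0$ are exceptional, and Fubini's theorem finishes the proof. ∎

**Remark 1** *Under Conditions 1 and 2, almost every $X$ is therefore also unique among all signals obeying Condition 1, whatever their sparsity. Indeed, let a competitor have support $\mathcal U$ with $\mathcal U-\mathcal U=\mathcal S$, so that $\mathcal U\subseteq\mathcal S$. If $K\le2$, then $\mathcal U\subseteq\mathcal T$, contrary to Theorem 1. Otherwise, downsample both signals by $\gcd\mathcal T$. Proposition 2 makes $\mathcal U$ a progression of at least three terms, so (4) holds, contrary to Condition 2.*

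## 3. RECONSTRUCTION ALGORITHM

Every spectral factor $Y$ has degree $N-1$ and divides $z^{N-1}A(z)=Y\widetilde Y$. Up to sign, all of them can therefore be listed.

**Algorithm 1** Sparsest Spectral Factor

**Input:** An autocorrelation $a_n$.
**Output:** A spectral factor with the fewest nonzero coefficients.

1. Find the largest $d$ with $a_d\ne0$, and factor $z^dA(z)$ over the reals.
2. Scale each monic real divisor of degree $d$ so that $\sum_n y_n^2=a_0$ and $y_0>0$.
3. Among the scaled divisors with autocorrelation $a_n$, return a sparsest one.

Under the hypotheses of Theorem 1, the output is $X$ or $\pm\widetilde X$ for almost every $X$ with support $\mathcal T$.

**Remark 2** *Algorithm 1 assumes exact arithmetic and root finding, and it may examine exponentially many divisors. For practical methods, see [1, 2, 3].*

## 4. CONCLUSION

We gave a short proof of the unicity theorem of Lu and Vetterli, valid for almost every signal on any support other than a progression of three or more terms. A dilation rules out cancellations in the competitors, after which the theorem follows from the single chain of inequalities (5).
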